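\documentclass{article}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{thmtools,thm-restate}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\newtheorem{definition}{Definition}

\newcommand{\xhdr}[1]{\vspace{0.1cm}\noindent{\bf #1.}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\PoM}{\mathrm{PoM}}
\newcommand{\Div}{\widehat{D}_\infty}
\newcommand{\tb}{\bar\theta_{-i}}

\title{A Short Proof of Over-Conformity in LLM-Assisted Language Use}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Writers who share a large language model must each decide how far to adopt its
style. Thejaswi, Kulshreshta and Oettershagen model this decision as a game.
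Their main theorem determines the equilibrium and the social optimum, and says
exactly which authors conform too much. We give a shorter proof of the full
theorem. It rests on one observation: raising conformity from one level to
another pays exactly when the odds of their midpoint are below a fixed threshold.
This is a difference of two squares. It needs no calculus or concavity, and it
covers interior and boundary optima together. Working with odds also extends the
bound on the price of monoculture to heterogeneous authors, and removes the
interiority and diagonal-dominance hypotheses from the over-conformity result for
nonpositively aligned signatures.
\end{abstract}

\paragraph{Keywords:} Linguistic monoculture, Strategic conformity, Price of monoculture

\section{Introduction}\label{sec:intro}

An author who accepts the suggestions of a large language model (LLM) may become
easier to read, but also harder to tell apart from other users of that model.
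Those users bear part of the loss, because contrast between two styles benefits
both writers. Thejaswi, Kulshreshta and Oettershagen~\cite{tko} make this precise
in a game with quadratic payoffs. When authors differ from the model in
orthogonal directions, their Theorem~4.2 gives the equilibrium and the welfare
optimum in closed form, and shows that every author conforms at least as much at
the former as at the latter.

The payoffs need not be concave, and the best action may be an endpoint of the
action interval. The proof in~\cite{tko} therefore differentiates the payoff and
analyzes two parameter regimes by different arguments. It then compares the
resulting formulas through an auxiliary function. This raises a question:

\begin{tcolorbox}
\textbf{\emph{Does a single identity locate both the equilibrium and the optimum,
in every parameter regime, in a form from which over-conformity can be read off?}}
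\end{tcolorbox}

It does, if a conformity level $x\in[0,1)$ is measured by its odds $x/(1-x)$.
Which of two levels is better depends only on the odds of their midpoint. The
midpoint of two distinct levels is never an endpoint, so the boundary needs no
argument of its own. We contribute the following.\footnote{The proofs are
collected in the appendices. The proof of the main theorem, in
Appendix~\ref{app:proofs}, uses only the definitions.}

\begin{enumerate}
\item \textbf{A short proof of over-conformity.}
We prove all of Theorem~4.2 of~\cite{tko}, including uniqueness and the exact
condition for strictness, by one factorization and one subtraction
(Theorem~\ref{thm:main}).

\item \textbf{Two by-products.}
We bound the price of monoculture without assuming symmetry
(Corollary~\ref{cor:pom}), and prove over-conformity for all nonzero,
nonpositively aligned signatures (Proposition~\ref{prop:corr}). The main proof
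uses neither result.
\end{enumerate}

\xhdr{Related work}
The problem comes from the study of monoculture, and the tools are classical.

\smallskip\noindent
\emph{Linguistic monoculture.}
The model, the notation and Theorem~\ref{thm:main} are due to~\cite{tko}, whose
proof is the only earlier one we know. We keep two of its observations, and
rederive both: Pythagoras' theorem decouples the authors, and the planner solves
an author's problem with a larger weight on distinctiveness. We replace the
optimization and the comparison that follow.

\smallskip\noindent
\emph{Algorithmic monoculture.}
Welfare losses from a shared algorithm were identified by Kleinberg and
Raghavan~\cite{kr} and bounded by Kleinberg, Sinanaj and Tardos~\cite{kst}.
Raghavan~\cite{rag} studies diversity among competing users of generative tools.
These papers concern different games, and we use none of their results.

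\smallskip\noindent
\emph{Externalities and monotone comparisons.}
Comparing private and social marginal returns goes back to Pigou~\cite{pigou}.
Bindel, Kleinberg and Oren~\cite{bko} compare equilibrium and optimum in a
quadratic opinion game where distance from others is a cost. The extreme-ratio
argument in Appendix~\ref{app:corr} is borrowed from uniqueness proofs for fixed
points of monotone maps, such as those of Yates~\cite{yates} and
Kennan~\cite{kennan}.

\section{A Framework for Strategic Conformity}\label{sec:framework}

We recall the game of~\cite{tko}. A style is a probability vector over $m$
linguistic features. The model has style $q^0$, and each of $n\ge2$ authors has a
preferred style $r_i$. Author $i$ picks a conformity level $\lambda_i\in[0,1]$
and, in the long run, writes in the style
\[
a_i=(1-\lambda_i)r_i+\lambda_iq^0=q^0+\sigma_iu_i,
\qquad \sigma_i:=1-\lambda_i,\quad u_i:=r_i-q^0.
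\]
The vector $u_i$ is the author's \emph{signature}, and $d_i:=\|u_i\|$ is its
Euclidean length.

\xhdr{Payoffs}
Given weights $b_i\ge0$ for legibility, $c_i>0$ for authenticity and
$\theta_i\ge0$ for distinctiveness, author $i$ receives
\begin{equation}\label{eq:utility}
U_i(\lambda)=-\frac{b_i}{2}\|a_i-q^0\|^2-\frac{c_i}{2}\|a_i-r_i\|^2
+\frac{\theta_i}{2(n-1)}\sum_{j\ne i}\|a_i-a_j\|^2 .
\end{equation}
Welfare and long-run diversity are
\[
W(\lambda):=\sum_{i}U_i(\lambda),
\qquad
\Div(\lambda):=\frac{1}{2n(n-1)}\sum_i\sum_{j\ne i}\|a_i-a_j\|^2 .
\]
We write $\tb:=\frac1{n-1}\sum_{j\ne i}\theta_j$ and $x_+:=\max\{x,0\}$.

\begin{definition}
The signatures are \emph{orthogonal} if every $u_i$ is nonzero and
$\langle u_i,u_j\rangle=0$ whenever $i\ne j$.
\end{definition}

\section{Over-Conformity and the Price of Monoculture}\label{sec:main}

\subsection{Conformity as odds}

The \emph{odds} of a level $x\in[0,1)$ are
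\[
\omega(x):=\frac{x}{1-x},
\]
a strictly increasing function of $x$. They arise as an exchange rate. A move
from level $x$ up to level $y$, with midpoint $\mu$, lowers $\sigma_i^2$ by
$2(y-x)(1-\mu)$ and raises $\lambda_i^2$ by $2(y-x)\mu$. Each unit of squared
distance from the model is thus traded for exactly $\omega(\mu)$ units of squared
distance from the preferred style. The author and the planner differ only in the
rates they will accept, and this yields the theorem.

\begin{restatable}[Theorem~4.2 of~\cite{tko}]{theorem}{thmmain}\label{thm:main}
Suppose that the signatures are orthogonal, and put
\[
\lambda_i^{\NE}:=\frac{(b_i-\theta_i)_+}{(b_i-\theta_i)_++c_i},
\qquad
\lambda_i^{\SO}:=\frac{(b_i-\theta_i-\tb)_+}{(b_i-\theta_i-\tb)_++c_i}.
\]
\begin{enumerate}
\item[(i)] The level $\lambda_i^{\NE}$ is strictly dominant for author $i$. Hence
$\lambda^{\NE}$ is the only Nash equilibrium.
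\item[(ii)] The profile $\lambda^{\SO}$ is the only maximizer of $W$.
\item[(iii)] We have $\lambda_i^{\NE}\ge\lambda_i^{\SO}$ for each $i$, and the
inequality is strict exactly when $\lambda_i^{\NE}>0$ and $\tb>0$. Moreover,
$\Div(\lambda^{\NE})\le\Div(\lambda^{\SO})$ and
$W(\lambda^{\NE})\le W(\lambda^{\SO})$.
\end{enumerate}
\end{restatable}

\xhdr{Comparison with the original proof}
The argument in~\cite{tko} differentiates a separable form of $U_i$. For
$b_i>\theta_i$ it establishes strict concavity, solves the first-order condition
and checks that the solution is interior. For $b_i\le\theta_i$ it establishes
monotonicity instead. The factorization~\eqref{eq:key} replaces all of these
steps. For part~(iii), the original introduces an auxiliary function and
determines where it is strictly decreasing. In odds this is the
subtraction~\eqref{eq:gap}, which also gives the size of the gap. Finally, the
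original derives closed forms for $W$ and $\Div$ in all $n$ variables, and we
need neither.

\subsection{The price of monoculture}

The \emph{price of monoculture} is
$\PoM:=\Div(\lambda^{\SO})/\Div(\lambda^{\NE})$. For authors with identical
parameters, \cite{tko} computes it in three regimes and deduces that
$\PoM\le(1+\theta/c)^2$. The gap in odds gives this bound directly, and without
symmetry.

\begin{restatable}{corollary}{corpom}\label{cor:pom}
For orthogonal signatures, $\PoM\le\max_i\,(1+\tb/c_i)^2$. Equality holds when
$\theta_i=\theta$, $c_i=c$ and $b_i=2\theta$ for all $i$.
\end{restatable}

A large loss of diversity therefore requires an author whose weight on
authenticity is small compared with the others' average weight on
distinctiveness.

\section{Conclusions, Limitations and Future Work}

Measured in odds, the planner lowers each author's equilibrium conformity by
$\tb/c_i$, stopping at zero. A difference of squares is enough to prove this, and
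the over-conformity theorem follows.

\xhdr{Limitations and future work}
The original proof is already elementary, so the gain consists of fewer steps and
fewer tools. Two restrictions of the model remain.

\smallskip\noindent
\emph{Quadratic payoffs.}
The midpoint identity is exact because payoffs are built from squared distances.
It does not apply to payoffs based on Jensen--Shannon divergence.

\smallskip\noindent
\emph{Positively aligned signatures.}
Appendix~\ref{app:corr} relaxes orthogonality to nonpositive alignment. Under
positive alignment the externality can change sign~\cite[Appendix~D]{tko}, and we
do not determine when over-conformity survives.

\appendix

\section{Omitted Proofs from Section~\ref{sec:main}}\label{app:proofs}

\thmmain*
\begin{proof}
Fix $i$ and the levels of all other authors, and write $x=\lambda_i$. The squared
distances that involve $x$ are
\begin{equation}\label{eq:dist}
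\|a_i-q^0\|^2=(1-x)^2d_i^2,\qquad
\|a_i-r_i\|^2=x^2d_i^2,\qquad
\|a_i-a_j\|^2=(1-x)^2d_i^2+\sigma_j^2d_j^2,
\end{equation}
the last by Pythagoras. That distance has weight $\frac{\theta_i}{2(n-1)}$ in
$U_i$ and weight $\frac{\theta_i+\theta_j}{2(n-1)}$ in $W$. So both objectives
have the form
\[
F(x)=\text{const}-\tfrac12d_i^2\bigl[k(1-x)^2+c_ix^2\bigr],
\]
with $k=b_i-\theta_i$ for $U_i$ and $k=b_i-\theta_i-\tb$ for $W$.

Let $\ell:=k_+/(k_++c_i)$, so that $c_i\omega(\ell)=k_+$. For any $x\ne\ell$ in
$[0,1]$, the midpoint $\mu:=(x+\ell)/2$ lies in $(0,1)$, and factoring the
differences of squares gives
\begin{equation}\label{eq:key}
F(\ell)-F(x)=d_i^2(\ell-x)\bigl[k(1-\mu)-c_i\mu\bigr]
=d_i^2(1-\mu)\,(\ell-x)\,\bigl[k-c_i\omega(\mu)\bigr].
\end{equation}
Since $c_i\omega(\mu)>0$, the last bracket keeps its sign when $k$ is replaced by
$k_+=c_i\omega(\ell)$. As $\omega$ is strictly increasing, this is the sign of
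$\ell-\mu=(\ell-x)/2$. Hence $F(\ell)>F(x)$, whatever the other authors do.

For $F=U_i$, this is (i). For $F=W$, it gives (ii): change the coordinates of any
other profile to those of $\lambda^{\SO}$ one at a time, and each change strictly
raises $W$. For (iii), subtract the odds:
\begin{equation}\label{eq:gap}
c_i\bigl[\omega(\lambda_i^{\NE})-\omega(\lambda_i^{\SO})\bigr]
=(b_i-\theta_i)_+-(b_i-\theta_i-\tb)_+
=\min\bigl\{(b_i-\theta_i)_+,\ \tb\bigr\}.
\end{equation}
This is nonnegative, and it is positive exactly when $\lambda_i^{\NE}>0$ and
$\tb>0$. The inequality for $\Div$ follows because the pairwise distances
in~\eqref{eq:dist} decrease with conformity. The inequality for $W$ follows
from~(ii).
\end{proof}

\corpom*
\begin{proof}
Since $1/\sigma_i=1+\omega(\lambda_i)$, equation~\eqref{eq:gap} gives
\[
\frac{\sigma_i^{\SO}}{\sigma_i^{\NE}}
=1+\frac{\omega(\lambda_i^{\NE})-\omega(\lambda_i^{\SO})}{1+\omega(\lambda_i^{\SO})}
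\le1+\frac{\tb}{c_i}.
\]
Apply this to each term $\sigma_i^2d_i^2+\sigma_j^2d_j^2$ of $\Div$. For the
stated parameters, $\omega(\lambda_i^{\NE})=\theta/c$ and
$\omega(\lambda_i^{\SO})=0$, so every ratio equals $1+\theta/c$.
\end{proof}

\section{Nonpositively Aligned Signatures}\label{app:corr}

Let $g_{ij}:=\langle u_i,u_j\rangle$. Appendix~D of~\cite{tko} proves
over-conformity for $g_{ij}\le0$ by inverting $M$-matrices. It assumes that the
equilibrium and the optimum are interior, and it imposes two diagonal-dominance
conditions. Passing to odds makes these assumptions unnecessary.

We use the standard existence theorem of Debreu, Glicksberg and
Fan~\cite[Theorem~1.2]{ft}. A game with finitely many players has a pure Nash
equilibrium if the action sets are nonempty compact convex subsets of Euclidean
space, and each payoff is continuous in the profile and quasiconcave in the
player's own action.

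\begin{proposition}\label{prop:corr}
Suppose that every $u_i$ is nonzero and that $g_{ij}\le0$ whenever $i\ne j$. Then
there is exactly one pure Nash equilibrium $\lambda^{\NE}$ and exactly one
maximizer $\lambda^{\SO}$ of $W$. They satisfy
$\lambda_i^{\NE}\ge\lambda_i^{\SO}$ for each $i$, strictly if $\lambda_i^{\NE}>0$
and $\tb>0$. Moreover, $\Div(\lambda^{\NE})\le\Div(\lambda^{\SO})$.
\end{proposition}

\begin{proof}
The pairwise distances are now
\begin{equation}\label{eq:corrdist}
\|a_i-a_j\|^2=\sigma_i^2d_i^2+\sigma_j^2d_j^2+2|g_{ij}|\sigma_i\sigma_j .
\end{equation}
Put $F_i^0:=U_i$ and $F_i^1:=W$. For $s\in\{0,1\}$, let
$k_i^s:=b_i-\theta_i-s\tb$ and
$\gamma_{ij}^s:=(\theta_i+s\theta_j)|g_{ij}|/(n-1)$. Then
\[
\frac{\partial F_i^s}{\partial\lambda_i}
=d_i^2\bigl(k_i^s\sigma_i-c_i\lambda_i\bigr)-\sum_{j\ne i}\gamma_{ij}^s\sigma_j .
\]
This is negative at $\lambda_i=1$. For $\lambda_i<1$ it equals
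$\sigma_iM_i^s(\lambda)$, where
\[
M_i^s(\lambda):=d_i^2\bigl[k_i^s-c_i\omega(\lambda_i)\bigr]
-\sum_{j\ne i}\gamma_{ij}^s\,\frac{\sigma_j}{\sigma_i}.
\]

\xhdr{Existence}
Since $M_i^0$ is strictly decreasing in $\lambda_i$, the payoff $U_i$ is
single-peaked, and hence quasiconcave, in $\lambda_i$. So a pure equilibrium
exists. A maximizer of $W$ exists by compactness.

\xhdr{Comparison and uniqueness}
Call $\lambda\in[0,1)^n$ \emph{$s$-stationary} if, for every $i$, we have
$M_i^s(\lambda)\le0$, with equality when $\lambda_i>0$. By the first-order
conditions, pure equilibria are $0$-stationary and maximizers of $W$ are
$1$-stationary.

Let $\lambda$ be $s$-stationary and $\lambda'$ be $s'$-stationary, with
$s\le s'$. We claim that $\lambda'\le\lambda$ in every coordinate. Suppose not,
and choose $i$ to maximize $\sigma_i/\sigma_i'$. Then $\lambda_i'>\lambda_i\ge0$,
and $\sigma_j'/\sigma_i'\ge\sigma_j/\sigma_i$ for all $j$. Since also
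$k_i^{s'}\le k_i^s$ and $\gamma_{ij}^{s'}\ge\gamma_{ij}^s\ge0$, comparing term by
term gives the contradiction
\[
0=M_i^{s'}(\lambda')<M_i^s(\lambda)\le0 .
\]
Taking $s=s'$ in the claim proves both uniqueness statements. Taking
$(s,s')=(0,1)$ proves $\lambda^{\SO}\le\lambda^{\NE}$, and~\eqref{eq:corrdist}
then gives the inequality for $\Div$.

\xhdr{Strictness}
Suppose that $\tb>0$ and $\lambda_i^{\SO}=\lambda_i^{\NE}>0$. Then
$k_i^1<k_i^0$, and
$\sigma_j^{\SO}/\sigma_i^{\SO}\ge\sigma_j^{\NE}/\sigma_i^{\NE}$ for all $j$. Hence
$0=M_i^1(\lambda^{\SO})<M_i^0(\lambda^{\NE})=0$, which is impossible.
\end{proof}

\end{document}
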